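# The Price of i.i.d. Design Laws in Batch Bayesian Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of $m$ experiments can be designed by optimising one probability measure on the design space and sampling from it $m$ times. This makes large batches tractable, but gives up all coordination between the experiments. We ask how much expected information gain (EIG) is lost as a result. For general likelihoods, the available guarantee is the factor $1-1/e$ supplied by submodularity. We show that the loss is governed by the size of the parameter space. If the parameter takes $k$ values, every batch is matched to within $\delta$ nats by an i.i.d. design with $O(k\log(k/\delta))$ additional experiments. This number does not depend on $m$, the prior, the likelihood or the design space, and its order is optimal in both $k$ and $\delta$. At equal budgets, the worst-case relative loss is $\Theta(\sqrt{k/m})$ whenever $m\ge k\log^2k$. For analytic models with a continuous parameter, polylogarithmically many additional experiments suffice. No identifiability or asymptotic normality is assumed.

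## 1 Introduction

Bayesian optimal experimental design (BOED) ranks experiments by the mutual information between the parameter and the data, known as the expected information gain (Lindley, 1956). For a batch $\xi_{1:m}$, this utility $G(\xi_{1:m})$ must be maximised over $m$ interacting design points.

Sharrock (2026) replaces that problem by one over a single design law $\mu$. The objective is the mean EIG $\mathcal J_m(\mu)$ of a batch drawn from $\mu^{\otimes m}$, and an entropic regularisation of it is optimised by a Wasserstein gradient flow. The method performs well for large batches. However, it is shown to recover the optimal value $G_m^\star$ only when some optimal batch repeats one experiment $m$ times. In general, the gap between $G_m^\star$ and the utility of the learned law enters the guarantees as an unquantified term.

Write $J_m^\star=\sup_\mu\mathcal J_m(\mu)$. Since the EIG is submodular, $J_m^\star\ge(1-1/e)G_m^\star$. This constant cannot be improved over all models, and it allows more than a third of the information to be lost. We therefore ask:

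*When can independent sampling replace a coordinated batch, and how many additional experiments does it need?*

The difficulty is that a batch may consist of $m$ quite different experiments, each used once. Sampling uniformly from it omits about $m/e$ of them. Outside special models, the EIG is not a function of an information matrix, so it is unclear why duplicates of the others should compensate. We show that they do, after a small reweighting.

**Contributions.** For a parameter with $k$ values and arbitrary likelihoods, we prove the first two results below. The third concerns continuous parameters.

- The number of additional experiments needed to guarantee $J^\star_{m+r}\ge G_m^\star-\delta$ is $r=\Theta(k\log(k/\delta))$, uniformly in $m$. The design law achieving this does not depend on the prior.
- The worst case of $1-J_m^\star/G_m^\star$ lies between $c\sqrt{k/m}$ and $C(\sqrt{k/m}+k\log k/m)$.
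- For analytic models on a $p$-dimensional box, $O(\log^{p+1}(m/\delta))$ additional experiments suffice, and $G_m^\star-J_m^\star=O(m^{-1}\log^{p+2}m)$.

### 1.1 Related Work

**Submodularity and the correlation gap.** Submodularity of the EIG under conditional independence was used by Krause and Guestrin (2005). The factor $1-1/e$ is the correlation gap of a monotone submodular function (Călinescu et al., 2011; Agrawal et al., 2012). Better constants are known under bounded curvature (Conforti and Cornuéjols, 1984), but the EIG has no such bound when $k\ge2$: repeating a noiseless experiment yields nothing. A square-root rate is known for uniform matroid rank functions and for multi-coverage (Yan, 2011; Barman et al., 2022). Our lower bounds realise those functions approximately as EIGs. Our upper bounds show that, for $m\ge k\log^2k$, no likelihood is worse by more than a constant factor.

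**Approximate design theory.** Passing between design measures and exact designs is well understood for criteria based on information matrices (Kiefer and Wolfowitz, 1960; Pukelsheim and Rieder, 1992; Singh and Xie, 2020; Allen-Zhu et al., 2021). Mäkinen et al. (2026) use a design-measure relaxation for linear inverse problems. We borrow the Kiefer–Wolfowitz condition and the idea of sampling by leverage (Spielman and Srivastava, 2011), and apply both to square roots of likelihoods.

**Poissonisation and data processing.** Comparing procedures by the additional observations they need goes back to Hodges and Lehmann (1970). Poissonised experiments and the value of additional observations were studied by Le Cam (1986) and Mammen (1986). Kontorovich (2026) uses Poissonisation to compare divergences of inhomogeneous and homogenised products up to constants. Gorle and Weissman (2026) derive information identities for Poisson sampling of one fixed channel. We use the strong data processing bound of Ordentlich and Polyanskiy (2022) and the repeated-observation recursion of Erez et al. (2024). Their results concern a single channel, whereas our argument must control how many experiments in a batch can resist repetition.

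### 1.2 Paper Organisation

Section 2 fixes the problem. Section 3 states the results and explains the constructions. Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Background and Problem Setup

**Model and Notation.** A model consists of a prior $\pi$ on $\Theta$, a design space $\Xi$, and likelihoods $\pi_\xi(y\mid\theta)$ with respect to arbitrary dominating measures. Observations are independent given $\theta$, and designs may be repeated. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Batch Design.** The batch EIG and its optimal value are
$$G(\xi_{1:m})=I(\theta;y_{1:m}),\qquad G_m^\star=\sup_{\xi_{1:m}\in\Xi^m}G(\xi_{1:m}).$$

**The i.i.d. Restriction.** For a design law $\mu$, set
$$\mathcal J_m(\mu)=\int G\,\mathrm d\mu^{\otimes m},\qquad J_m^\star=\sup_\mu\mathcal J_m(\mu)\le G_m^\star .$$
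By conditional independence, $n\mapsto\mathcal J_n(\mu)$ is nondecreasing and concave, and it vanishes at zero. In particular,
$$\mathcal J_m(\mu)\ge\frac{m}{m+r}\,\mathcal J_{m+r}(\mu).\tag{1}$$

## 3 Methodology and Main Results

### 3.1 The Number of Additional Experiments

**Theorem 3.1 (A price independent of the batch size).** *Let $|\Theta|=k\ge2$ and $\delta\in(0,1]$, and put*
$$r=\big\lceil 800\,k\log(44k^{3/2}/\delta)\big\rceil .$$
*For every $m$ and every batch $\xi_{1:m}$, there is a law $\mu$ supported on that batch such that, for every prior,*
$$\mathcal J_{m+r}(\mu)\ge G(\xi_{1:m})-\delta .$$
*Conversely, for all $k\ge3$ and $\delta\le1/16$, there are a model with $k$ hypotheses and a batch size $m$ such that $J^\star_{m+r'}<G_m^\star-\delta$ whenever $r'\le ck\log(k/\delta)$.*

The law $\mu$ gives the $i$th experiment weight proportional to $1+\eta_i+n_i$. Here $\eta_i$ is a multiple of a Hellinger leverage score, and $(n_i)$ is a multiple of a D-optimal design. Both sum to $O(k\log(k/\delta))$.

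The proof replaces the experiments, one at a time, by Poisson numbers of copies. Given the other observations, the posterior concentrates on hypotheses that the $i$th experiment can barely distinguish. A repeat of that experiment then retains a fraction $1-\eta_i$ of its value, so a mean of $1+\eta_i$ copies is worth one certain copy.

### 3.2 The Relative Loss at Equal Budgets

Let $\mathsf L(k,m)$ be the supremum of $1-J_m^\star/G_m^\star$ over all models with $|\Theta|=k$ and $G_m^\star>0$.

**Theorem 3.2 (Worst-case relative loss).** *For all $3\le k\le m$,*
$$c\sqrt{\frac km}\ \le\ \mathsf L(k,m)\ \le\ C\left(\sqrt{\frac km}+\frac{k\log k}{m}\right).$$
*In particular, $\mathsf L(k,m)=\Theta(\sqrt{k/m})$ for $m\ge k\log^2k$.*

Theorem 3.1 and (1) already give a relative loss of $O(k\log m/m)$ when $G_m^\star\ge1/m$. The slower square-root rate comes from very rare hypotheses. The information about such a hypothesis grows linearly with the evidence until its prior odds are overcome, and then stops. Sampling fluctuations around this kink are costly.

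For the upper bound, we replace the common hypotheses by a single null hypothesis and randomise its prior weight. This smooths the kink while changing the EIG by only a small factor.

### 3.3 Continuous Parameters

The leading factor $k$ in Theorem 3.1 is really an approximate rank of the square-root likelihoods (Proposition A.4). The number of hypotheses otherwise enters only through a logarithm. This allows us to discretise a continuous parameter very finely.

**Theorem 3.3 (Analytic models).** *Let $\Theta=[-1,1]^p$. Suppose there is an open set $U\subset\mathbb C^p$ containing $\Theta$ such that, for every $\xi$, the map $\theta\mapsto\sqrt{\pi_\xi(\cdot\mid\theta)}$ extends holomorphically from $U$ into $L^2$, with norm at most $C_U$. Then, for every $m\ge2$, $\delta\in(0,1]$ and batch $\xi_{1:m}$, there are a law $\mu$ and an integer $r\le C\log^{p+1}(m/\delta)$ such that*
$$\mathcal J_{m+r}(\mu)\ge G(\xi_{1:m})-\delta$$
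*for every prior. Moreover,*
$$G_m^\star-J_m^\star\le \frac{C\log^{p+2}m}{m}.$$
*The constant $C$ depends only on $p$, $U$ and $C_U$.*

**Remark 3.4 (The entropy-regularised law).** Suppose that $\Xi=\mathbb R^d$ and that $G$ is bounded and continuous. Let $\mu^\lambda$ minimise the free energy $-\mathcal J_m+\lambda\,\mathrm{KL}(\cdot\|\rho)$ of Sharrock (2026), where $\rho$ has a positive density. Then $\mathcal J_m(\mu^\lambda)\to J_m^\star$ as $\lambda\downarrow0$. Indeed,
$$\mathcal J_m(\mu^\lambda)\ge\mathcal J_m(\mu)-\lambda\,\mathrm{KL}(\mu\|\rho),$$
laws with bounded $\rho$-density are weakly dense, and $\mathcal J_m$ is weakly continuous. Our theorems therefore bound the zero-temperature gap without assuming that an optimal batch repeats one experiment.

## 4 Examples

### 4.1 A Screening Model

All our lower bounds come from one family. Let $K=k-1$, $\Theta=\{0,\dots,K\}$ and $\Xi=\{1,\dots,K\}$. Test $j$ is always positive if $\theta=j$. Otherwise it is positive with probability $e^{-x}$. Each $j\ge1$ has prior mass $w=e^{-L}\le1/(2K)$, and $0$ has the remaining mass.

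If test $j$ is used $n_j$ times, then
$$\Big|G-w\sum_{j=1}^K\min(xn_j,L)\Big|\le2Kw.\tag{2}$$
An optimal batch can place every count at the threshold $L/x$, whereas i.i.d. counts fluctuate around it. Thresholds of this kind are familiar from the all-or-nothing phenomenon for sparse priors (Reeves et al., 2019).

Taking $K=m$, $x=L$ and $L\to\infty$ gives relative loss $(1-1/m)^m$. Thus the factor $1-1/e$ is indeed sharp when $k$ is unrestricted.

### 4.2 The FitzHugh–Nagumo Benchmark

Consider the sampling-time benchmark in Sharrock (2026), with repeated times allowed and the noise level counted as a fourth parameter. The parameter ranges over a compact box, on which the noise level is bounded away from zero.

The solution of the differential equation is holomorphic in the parameter near this box, uniformly over the bounded time interval. The same is therefore true of the square root of the Gaussian likelihood. Theorem 3.3 shows that the i.i.d. restriction loses $O(m^{-1}\log^6m)$ nats.

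## 5 Conclusions

For $k$ hypotheses, giving up coordination costs $\Theta(k\log(k/\delta))$ experiments in the worst case, however large the batch. At equal budgets, the worst-case relative loss is of order $\sqrt{k/m}$ once $m\ge k\log^2k$.

We have not determined the order of $\mathsf L(k,m)$ for $k\ll m\ll k\log^2k$, where our bounds differ by at most a logarithmic factor. We do not claim that the powers of the logarithm in Theorem 3.3 are optimal, and the numerical constants are conservative. The results concern the best i.i.d. law, and do not say how quickly a gradient flow finds it.

## References

- Agrawal, S., Ding, Y., Saberi, A. and Ye, Y. (2012). Price of correlations in stochastic optimization. *Oper. Res.* 60.
- Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.* 186.
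- Barman, S., Fawzi, O., Ghoshal, S. and Gürpınar, E. (2022). Tight approximation bounds for maximum multi-coverage. *Math. Program.* 192.
- Călinescu, G., Chekuri, C., Pál, M. and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40.
- Conforti, M. and Cornuéjols, G. (1984). Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.* 7.
- Erez, U., Ordentlich, O. and Shamai, S. (2024). Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining. arXiv:2401.14710.
- Gorle, A. and Weissman, T. (2026). Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737.
- Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
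- Kontorovich, A. (2026). A local-to-global principle for $f$-divergence homogenization. arXiv:2610.31164.
- Krause, A. and Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. *UAI*.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.* 27.
- Mäkinen, S., Duncan, A. B. and Helin, T. (2026). Batch-based Bayesian optimal experimental design in linear inverse problems. arXiv:2602.12234.
- Mammen, E. (1986). The statistical information contained in additional observations. *Ann. Statist.* 14.
- Ordentlich, O. and Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory* 68.
- Pukelsheim, F. and Rieder, S. (1992). Efficient rounding of approximate designs. *Biometrika* 79.
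- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Sharrock, L. (2026). Wasserstein gradient flows for batch Bayesian optimal experimental design. arXiv:2603.12102.
- Singh, M. and Xie, W. (2020). Approximation algorithms for D-optimal design. *Math. Oper. Res.* 45.
- Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.
- Yan, Q. (2011). Mechanism design via correlation gap. *SODA*.

## A Theory: Auxiliary Results and Proofs

### A.1 General Notation

In Sections A.1–A.4, $|\Theta|=k$ and a batch is fixed. An *observation* $Z$ is a family of laws $P_a$, with densities $p_a(z)$, indexed by the hypotheses. Observations listed together are independent given the hypothesis. Let $Y_i$ be the observation from $\xi_i$, with laws $P_{i,a}$, and let $\mathbf Y=(Y_1,\dots,Y_m)$.

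**Poissonisation.** Let $Y^{[t]}$ consist of a $\mathrm{Poisson}(t)$ number of copies of $Y$, with the count recorded. Put $\Pi(\mathbf t)=(Y_i^{[t_i]})_{i\le m}$ and $|\mathbf t|=\sum_it_i$. This is equivalent to a $\mathrm{Poisson}(|\mathbf t|)$ number of experiments drawn from $\mu=\sum_it_i\delta_{\xi_i}/|\mathbf t|$. By Jensen's inequality,
$$I(\theta;\Pi(\mathbf t))\le\mathcal J_n(\mu)\qquad\text{for every integer }n\ge|\mathbf t|.\tag{3}$$

**Hellinger distance.** Write $h^2(P,Q)=1-\int\sqrt{pq}$ and $h_i(a,b)=h(P_{i,a},P_{i,b})$. The function $h$ is a metric, $h^2$ is jointly convex, and $2h^2\le\mathrm{KL}$. The affinity $1-h^2$ is multiplicative over products. For $Y_i^{[t]}$ it equals $e^{-th_i^2}$.

**Unnormalised priors.** For a finite measure $\nu$ of mass $|\nu|$, define
$$H(\nu)=\sum_a\nu_a\log\frac{|\nu|}{\nu_a},\qquad\nu^z_a=\nu_ap_a(z),\qquad I(\nu;Z)=H(\nu)-\int H(\nu^z)\,\mathrm dz .$$
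Thus $I(\nu;Z)$ is $|\nu|$ times the mutual information under the prior $\nu/|\nu|$. Both $H$ and $I(\cdot\,;Z)$ are nonnegative, concave and homogeneous of degree one, and hence nondecreasing in $\nu$. The chain rule reads
$$I(\nu;Z,Y)=I(\nu;Z)+\int I(\nu^z;Y)\,\mathrm dz .\tag{4}$$
For a set $S$, the difference $I(\nu;Z)-I(\nu|_S;Z)-I(\nu|_{S^c};Z)$ is $|\nu|$ times the information about the label $\mathbf 1\{\theta\in S\}$. Monotonicity gives
$$0\le I(\nu;Z)-I(\nu|_S;Z)\le H(\nu)-H(\nu|_S)\le\sum_{a\notin S}\nu_a\log\frac{e|\nu|}{\nu_a}.\tag{5}$$

**Theorem A.1 (Ordentlich and Polyanskiy, 2022, equation (2)).** *Let $\theta$ take finitely many values, and suppose that $h^2(P_a,P_b)\le\eta/2$ for all of them. Then $I(V;Y)\le\eta\,I(V;\theta)$ for every Markov chain $V-\theta-Y$.*

### A.2 Poissonising One Experiment

**Lemma A.2 (One replacement).** *Let $q$ be a finite measure on at most $k$ hypotheses, with largest atom at $a^*$. For $\eta>0$, put $S=\{a:h_i^2(a,a^*)\le\eta/8\}$. Then, for all $t\ge0$,*
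$$I(q;Y_i^{[t]})\ge(t-\eta t^2/2)\,I(q|_S;Y_i),\qquad I(q;Y_i)\le I(q|_S;Y_i)+\mathcal E_i(q),$$
*where*
$$\mathcal E_i(q)=16\sqrt k\sum_{(a,b):\,h_i^2(a,b)>\eta/8}h_i^2(a,b)\sqrt{q_aq_b}.$$

*Proof.* Let $F(n)$ be the information in $n$ copies of $Y_i$ under $q|_S$. All pairs in $S$ have $h_i^2\le\eta/2$. As in Erez et al. (2024), the chain rule and Theorem A.1 give
$$F(n+1)\ge F(n)+F(1)-\eta F(n).$$
Since $F(n)\le nF(1)$, we obtain $F(n)\ge\big(n-\eta\binom n2\big)F(1)$. Averaging over a Poisson count and using $q\ge q|_S$ proves the first claim.

For the second, delete the hypotheses outside $S$ in decreasing order of $g_a=h_i^2(a,a^*)$. Just before $a$ is deleted, all remaining pairs have $h_i^2\le4g_a$. The deletion loses exactly the information about $\mathbf 1\{\theta=a\}$. By Theorem A.1, this is at most
$$8g_aq_a\log\frac{e|q|}{q_a}\le16g_a\sqrt{q_a|q|}\le16\sqrt k\,g_a\sqrt{q_aq_{a^*}}.$$
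Summing over $a\notin S$ proves the claim. ∎

If $\eta\le1/4$ and $t=1+\eta$, then $t-\eta t^2/2\ge1$. In this case the lemma gives
$$I(q;Y_i^{[t]})\ge I(q;Y_i)-\mathcal E_i(q).\tag{6}$$

### A.3 The Number of Additional Experiments

Say that the batch has *$\gamma$-rank at most $R$*, where $R\ge1$, if there are vectors $z_a\in\mathbb R^R$ and linear maps $B_i:\mathbb R^R\to L^2$ with $\|\sqrt{p_{i,a}}-B_iz_a\|\le\gamma$ for all $i$ and $a$. Every batch has $0$-rank at most $k$.

**Lemma A.3 (Hellinger leverage).** *Suppose that the $\gamma$-rank is at most $R$, and let $n>0$ satisfy $4(m+n)\gamma^2\le1$. There are $n_i\ge0$ summing to $n$, and $\ell_i>0$, such that*
$$\sum_i\ell_i\le5R,\qquad\max_i\ell_i\le\frac{5R}n,\qquad h_i^2(a,b)\le\ell_i\big(1+\Gamma(a,b)\big),$$
*where $\Gamma(a,b)=\sum_j(1+n_j)h_j^2(a,b)$.*

*Proof.* Put $A_i=B_i^*B_i/2$, and work on the range of $\sum_iA_i$. Choose a probability vector $\mu^0$ maximising $\log\det M_0$, where $M_0=\sum_i\mu^0_iA_i$. The first-order condition is $\operatorname{tr}(M_0^{-1}A_i)\le R$ for every $i$.

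Set $n_i=n\mu_i^0$, $M=\sum_i(1+n_i)A_i$ and $\lambda_i=\operatorname{tr}(M^{-1}A_i)$. Then $\lambda_i\le R/n$, $\sum_i\lambda_i\le R$ and $A_i\preceq\lambda_iM$.

The number $\tilde h_i=\|B_i(z_a-z_b)\|/\sqrt2$ is within $\sqrt2\gamma$ of $h_i(a,b)$. Hence
$$h_i^2\le2\lambda_i\sum_j(1+n_j)\tilde h_j^2+4\gamma^2\le2\lambda_i(2\Gamma+1)+\frac1{m+n}.$$
Take $\ell_i=4\lambda_i+1/(m+n)$. ∎

**The replacement scheme.** Fix $\Lambda\ge1$ and $c_0\in(0,1/4]$. Apply Lemma A.3 with $n=80R\Lambda/c_0$, and set $\eta_i=16\Lambda\ell_i$. Then
$$\eta_i\le c_0,\qquad\sum_i\eta_i\le80R\Lambda,\qquad h_i^2(a,b)>\eta_i/8\ \Longrightarrow\ \Gamma(a,b)>\Lambda.\tag{7}$$
Given $t_i\ge1$, define
$$Z_i=\big(\Pi(\mathbf n),\,Y_1^{[t_1]},\dots,Y_{i-1}^{[t_{i-1}]},\,Y_{i+1},\dots,Y_m\big).$$
The successive replacements $(Z_i,Y_i)\to(Z_i,Y_i^{[t_i]})$ lead from $(\Pi(\mathbf n),\mathbf Y)$ to $\Pi(\mathbf n+\mathbf t)$.

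The affinity of $Z_i$ between $a$ and $b$ is at most $e^{1-\Gamma(a,b)}$. Thus, with $z$ ranging over the values of $Z_i$,
$$\int\sqrt{\nu_a^z\nu_b^z}\,\mathrm dz\le\sqrt{\nu_a\nu_b}\;e^{1-\Gamma(a,b)}.\tag{8}$$
Define $\mathcal E_i$ using $\eta=\eta_i$, and let $|\nu|\le1$. We have $\sum_ih_i^2\le\Gamma$ and $\sum_{a,b}\sqrt{\nu_a\nu_b}\le k$. Therefore (7) and (8) give
$$\sum_i\int\mathcal E_i(\nu^z)\,\mathrm dz\le16e\,k^{3/2}\sup_{\Gamma>\Lambda}\Gamma e^{-\Gamma}\le44k^{3/2}e^{-\Lambda/2}.\tag{9}$$

**Proposition A.4 (Rank bound).** *Let $\delta\in(0,1]$ and $\Lambda=2\log(44k^{3/2}/\delta)$. Suppose that the $\gamma$-rank is at most $R$, with $4(m+320R\Lambda)\gamma^2\le1$. Then there is $\mathbf t^\star$ with $|\mathbf t^\star|\le m+400R\Lambda$ such that, for every prior,*
$$I(\pi;\Pi(\mathbf t^\star))\ge I(\pi;\mathbf Y)-\delta .$$

*Proof.* Take $c_0=1/4$, $t_i=1+\eta_i$ and $\mathbf t^\star=\mathbf n+\mathbf t$. None of these depends on $\pi$. By (4) and (6), the $i$th replacement loses at most $\int\mathcal E_i(\pi^z)\,\mathrm dz$. By (9), the losses sum to at most $\delta$. ∎

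Taking $R=k$ and $\gamma=0$, and applying (3), proves the first part of Theorem 3.1.

### A.4 The Relative Loss

#### A.4.1 Information About a Null Hypothesis

Adjoin a hypothesis $0$. Let $(v,q)$ be the measure with mass $v$ at $0$ and restriction $q$ to the other hypotheses. With $p_q=\sum_aq_ap_a$, define
$$d(v,q;Z)=I((v,q);Z)-I(q;Z)=H(v,|q|)-\int H(vp_0,p_q)\,\mathrm dz.$$
This is the unnormalised information about whether $\theta=0$. It is homogeneous in $(v,q)$, satisfies the chain rule (4), and increases when observations are added. It is convex in $q$ over probability vectors.

Let $T$ have density proportional to $\operatorname{sech}$. For $\alpha\in(0,1/2]$, define the smoothed version
$$\tilde d(v,q;Z)=\mathbb E\,d(ve^{T/\alpha},q;Z).$$
It inherits the properties just listed.

We also use $\mathsf D_\alpha(P\|Q)=\mathbb E_P[1-(q/p)^\alpha]$, which is nonnegative for exponents in $(0,1]$. It is convex in $Q$ and subadditive over products. Concavity in the exponent gives $\mathsf D_\alpha\le2h^2$ for $\alpha\le1/2$.

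**Lemma A.5 (Changing the null).** *Let $\mathcal I(P,P')$ be the information about a $\mathrm{Bernoulli}(s)$ label, where $s\le1/2$, when the observation has law $P$ under label zero and $P'$ under label one. Then*
$$\big|\sqrt{\mathcal I(P,P')}-\sqrt{\mathcal I(Q,P')}\big|\le C\,h(P,Q).$$

*Proof.* Put $\bar p=(1-s)p+sp'$ and $\phi(z)=z\log z-z+1$. The integrand defining $\mathcal I$ is
$$j=(1-s)\bar p\,\phi(p/\bar p)+s\bar p\,\phi(p'/\bar p),$$
and $\partial_pj=(1-s)\log(p/\bar p)$. Since $p/\bar p\le2$ and $z\log^2z\le C\phi(z)$ on $[0,2]$, we have $p(\partial_pj)^2\le Cj$. So $\sqrt j$ is Lipschitz in $\sqrt p$, with an absolute constant. Apply Minkowski's inequality. ∎

**Lemma A.6 (Cost of smoothing).** *Let $|q|\le1$, $\varepsilon\in(0,1/4]$, $L\ge2/\varepsilon$ and $\alpha=1/(\varepsilon L)$. Then*
$$\big|\tilde d(e^L,q;Z)-d(e^L,q;Z)\big|\le C\varepsilon\,d(e^L,q;Z).$$

*Proof.* If $|q|=1$, then $d(e^u,q;Z)$ is the $f$-divergence of $p_q$ from $p_0$ with generator
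$$f_u(z)=\int_1^z\frac{z-y}{y(1+ye^{-u})}\,\mathrm dy .$$
Differentiating in $u$ multiplies the integrand by $ye^{-u}/(1+ye^{-u})$, so $\partial_uf_u\ge0$.

Let $u\ge4$. For $z\le e^{u/2}$, the multiplier is at most $e^{-u/2}\le8/u$. For $z>e^{u/2}$, we have $\partial_uf_u(z)\le z$, while
$$f_u(z)\ge\frac12\int_1^{e^{u/2}}\Big(\frac zy-1\Big)\mathrm dy\ge\frac{zu}8 .$$
Thus $\partial_uf_u\le8f_u/u$ in both cases.

It follows that $d(e^u,q;Z)$ is nondecreasing in $u$, and that $u^{-8}d(e^u,q;Z)$ is nonincreasing on $[4,\infty)$. By homogeneity, the same holds for $|q|<1$, since normalising $q$ only increases $u$. Therefore
$$(1-8\varepsilon|T|)\,d(e^L,q;Z)\le d(e^{L(1+\varepsilon T)},q;Z)\le(1+\varepsilon|T|)^8\,d(e^L,q;Z).$$
The left inequality is trivial if $\varepsilon|T|>1/2$. Taking expectations proves the lemma. ∎

**Lemma A.7 (Repeating an experiment after smoothing).** *Let $Y$ have laws $P_a$, let $q\ne0$, and put $Q_n=\sum_aq_aP_a^{\otimes n}/|q|$. Suppose that, for every $n\ge1$ and every $a$ in the support of $q$,*
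$$\mathsf D_\alpha(P_a\|P_0)\le\kappa,\qquad\mathsf D_\alpha(P_a^{\otimes n}\|Q_n)\le n\kappa.$$
*Then, for an absolute constant $C_1$,*
$$\tilde d(v,q;Y^{[t]})\ge t\,\tilde d(v,q;Y)-C_1\kappa t^2\big[\tilde d(v,q;Y)+I(q;Y)\big].$$

*Proof.* We may assume that $|q|=1$ and $v>0$. Let $Z$ consist of $n$ copies of $Y$. Write $X=\log(p_q/p_0)$ for its log-likelihood ratio, and $\bar q^z=q^z/p_q(z)$ for the posterior. Let $\omega$ be the density of $\log v+T/\alpha$. By the chain rule and homogeneity, the gain from one further copy is
$$\Delta_n=\iint p_q(z)\,\omega(u+X(z))\,d(e^u,\bar q^z;Y)\,\mathrm du\,\mathrm dz.$$
Outcomes with $p_0(z)=0$ contribute zero.

Put $x=\alpha X$ and $\tau=\tanh(\alpha(u-\log v))$. Then
$$\frac{\omega(u+X)}{\omega(u)}\ \ge\ \chi_u:=\frac{\mathbf 1\{|x|\le1\}}{\cosh x+\tau\sinh x},\qquad 0\le\chi_u\le e.$$

We first show that $\chi_u$ has mean close to one under each hypothesis $a$ in the support of $q$. Write $x=x_1-x_2$, where $x_1=\alpha\log(p_a/p_0)$ and $x_2=\alpha\log(p_a/p_q)$. Put $y_j=1-e^{-x_j}$. Uniformly in $|\tau|\le1$,
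$$|\chi_u-1+\tau(y_1-y_2)|\le C(y_1^2+y_2^2).$$
If both $|x_j|\le1/2$, this is Taylor's theorem. Otherwise, $|y_1|+|y_2|$ is bounded below and $\chi_u$ is bounded, which gives the same inequality.

For the corresponding pair of laws,
$$\mathbb E_ay_j=\mathsf D_\alpha\le n\kappa,\qquad \mathbb E_ay_j^2=2\mathsf D_\alpha-\mathsf D_{2\alpha}\le2n\kappa.$$
Hence $|\mathbb E_a\chi_u-1|\le\beta:=Cn\kappa$.

Suppose that $\beta<1$, and set $\tilde q_a=q_a\mathbb E_a\chi_u$. Then $(1-\beta)q\le\tilde q\le(1+\beta)q$. Convexity of $d$, followed by monotonicity of $I$, gives
$$
\begin{aligned}
\int p_q\,\chi_u\,d(e^u,\bar q^z;Y)\,\mathrm dz
&\ge d(|\tilde q|e^u,\tilde q;Y)\\
&\ge(1-\beta)I((e^u,q);Y)-(1+\beta)I(q;Y)\\
&=(1-\beta)\,d(e^u,q;Y)-2\beta I(q;Y).
\end{aligned}
$$
Integrating against $\omega$ yields
$$\Delta_n\ge(1-\beta)\tilde d(v,q;Y)-2\beta I(q;Y).$$
This also holds for $\beta\ge1$, since $\Delta_n\ge0$. Sum over $n=0,\dots,N-1$, and average over $N\sim\mathrm{Poisson}(t)$. ∎

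#### A.4.2 Proof of the Upper Bound in Theorem 3.2

Put $G=I(\pi;\mathbf Y)>0$ and
$$\varepsilon=\sqrt{\frac km}+\frac{k\log m}m\ \le\ 2\sqrt{\frac km}+\frac{k\log k}m .$$
We may assume that $\varepsilon$ is below a small absolute constant, so that $m$ is large. We will use
$$k/\varepsilon\le\varepsilon m,\qquad k\log m\le\varepsilon m,\qquad\varepsilon^2\ge1/m.$$
By (1) and (3), it suffices to find $\mathbf t^\star$ with
$$|\mathbf t^\star|\le(1+C\varepsilon)m,\qquad I(\pi;\Pi(\mathbf t^\star))\ge(1-C\varepsilon)G.\tag{10}$$
If $G\ge m^{-20}e^{-2/\varepsilon}$, this follows from Proposition A.4 with $\delta=\min(1,\varepsilon G)$. Assume from now on that $G<m^{-20}e^{-2/\varepsilon}$. The vector constructed below has $t_i^\star\ge1+\varepsilon$ for all $i$. Write $\Pi=\Pi(\mathbf t^\star)$.

**Step 1: Reduction to one null hypothesis.** Let $\mathbf P_a$ be the law of $\mathbf Y$ under $a$. The triangle inequality through the prior predictive law, together with $2h^2\le\mathrm{KL}$, gives
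$$\sum_{a,b}\pi_a\pi_bh^2(\mathbf P_a,\mathbf P_b)\le2G.$$
Choose $a_0$ with $\sum_b\pi_bh^2(\mathbf P_{a_0},\mathbf P_b)\le2G$, and put
$$B=\{b:h^2(\mathbf P_{a_0},\mathbf P_b)\le m^{-3}\},\qquad A=\Theta\setminus B,\qquad s=\pi(A)\le2Gm^3 .$$
Every pair in $B$ has $h_i^2\le4m^{-3}\le\varepsilon/8$. So (6), with $\eta=\varepsilon$, has no error term on $B$. Replacing the experiments one at a time gives
$$I(\pi|_B;\Pi)\ge I(\pi|_B;\mathbf Y).\tag{11}$$
If $s=0$, take $t_i^\star=1+\varepsilon$, and we are done. Otherwise, set
$$w=\frac{\pi|_A}s,\qquad L=\log\frac{1-s}s\ge\frac2\varepsilon+16\log m,\qquad\alpha=\frac1{\varepsilon L}\le\frac12 .$$

Define the null hypothesis by $P_{i,0}=\sum_{b\in B}\pi_bP_{i,b}/(1-s)$, with observations independent under it. Consider any $N$ observations from experiments in the batch. Conditionally on $\theta\in B$, the KL divergence of their joint law from their null law is
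$$\sum_{j\le N}I(y_j;y_{<j})\le8m^{-3}\sum_{j\le N}I(\theta;y_{<j})\le16m^{-3}N^2G .$$
Here we used Theorem A.1, and the fact that each observation carries at most $G/(1-s)\le2G$ nats conditionally on $B$.

For both $Z=\mathbf Y$ and $Z=\Pi$, we have $\mathbb EN^2\le Cm^2$. The squared Hellinger distance between these two laws of $Z$ is therefore at most $CG/m\le C\varepsilon^2G$. Let $\mathcal I(Z)$ be the information about $\mathbf 1\{\theta\in A\}$ in the original model. Lemma A.5 gives
$$\Big|\sqrt{\mathcal I(Z)}-\sqrt{s\,d(e^L,w;Z)}\Big|\le C\varepsilon\sqrt G .$$
Since $\mathcal I(\mathbf Y)\le G$, it follows that
$$s\,d(e^L,w;\mathbf Y)\ge\mathcal I(\mathbf Y)-C\varepsilon G,\qquad\mathcal I(\Pi)\ge(1-\varepsilon)\,s\,d(e^L,w;\Pi)-C\varepsilon G.$$
Now $I(\pi;Z)=I(\pi|_B;Z)+sI(w;Z)+\mathcal I(Z)$, and $sm^{-4}\le2\varepsilon G$. In view of (11), the information bound in (10) follows from
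$$I(w;\Pi)+d(e^L,w;\Pi)\ge(1-C\varepsilon)\big[I(w;\mathbf Y)+d(e^L,w;\mathbf Y)\big]-Cm^{-4}.\tag{12}$$

**Step 2: Hypotheses that are easily separated from the null.** Put $C_2=C_1+1$ and $c_0=1/(12C_2)$, and assume that $\varepsilon\le c_0$. Write $\sigma_{i,a}=\mathsf D_\alpha(P_{i,a}\|P_{i,0})$, and define
$$A'=\Big\{a\in A:\ \sum_i\sigma_{i,a}\le3/\varepsilon,\ \ \max_i\sigma_{i,a}\le c_0\Big\},\qquad w'=w|_{A'} .$$
For each $a\in A$ with $\max_i\sigma_{i,a}>c_0$, reserve intensity $3/(c_0\varepsilon)$ at a maximising index $i$. Call the resulting vector $\mathbf n'$, so that $|\mathbf n'|\le Ck/\varepsilon$. We will have $\mathbf t^\star\ge\mathbf 1+\mathbf n'$. For every $a\in A\setminus A'$, the densities of $\Pi$ then satisfy
$$\int p_a^{1-\alpha}p_0^\alpha=\exp\Big(-\sum_it_i^\star\sigma_{i,a}\Big)\le e^{-3/\varepsilon}.$$

Let $\Delta=H(e^L,1)-H(e^L,|w'|)$. Since $\partial_yH(x,y)=\log(1+x/y)$, we have $\Delta\ge L\,w(A\setminus A')$. Monotonicity of $H$ gives
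$$d(e^L,w;\mathbf Y)\le d(e^L,w';\mathbf Y)+\Delta .$$

The function $H(x,y)$ is subadditive in $y$, and $H(x,y)\le(2/\alpha)x^\alpha y^{1-\alpha}$. To check the latter, use $H\le y(2+\log(x/y))$ when $x\ge y$, and $H\le2\sqrt{xy}$ when $x\le y$. Also, $e^{\alpha L}=e^{1/\varepsilon}$ and $w_a^{1-\alpha}\le e^{1/\varepsilon}(w_a+e^{-L})$. Hence
$$
\begin{aligned}
d(e^L,w;\Pi)&\ge d(e^L,w';\Pi)+\Delta-\sum_{a\in A\setminus A'}\int H(e^Lp_0,w_ap_a)\\
&\ge d(e^L,w';\Pi)+(1-2\varepsilon)\Delta-2kLe^{-L}.
\end{aligned}
$$
The last term is $O(m^{-4})$. It therefore suffices to prove (12) with $w'$ in both $d$-terms. By Lemma A.6, this in turn follows from
$$\Phi(\Pi)\ge\Phi(\mathbf Y)-Cm^{-4},\qquad\text{where }\Phi(Z)=I(w;Z)+\tilde d(e^L,w';Z).\tag{13}$$

**Step 3: The intensities.** Use the replacement scheme of Section A.3 with $R=k$, $\gamma=0$, $\Lambda=20\log m$ and the present $c_0$. Set
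$$\kappa_i=\max_{a\in A'}\sigma_{i,a}+\eta_i+\varepsilon\le3c_0,\qquad t_i=1+4C_2\kappa_i\le2,\qquad\mathbf t^\star=\mathbf n+\mathbf n'+\mathbf t .$$
An empty maximum is zero. We have
$$\sum_i\kappa_i\le3k/\varepsilon+Ck\log m+\varepsilon m\le C\varepsilon m.$$
Thus $\mathbf t^\star$ satisfies the budget in (10), as well as the lower bounds used in Steps 1 and 2.

**Step 4: One replacement.** Fix $i$ and an outcome $z$ of $Z_i$. Put $v=e^Lp_0(z)$, $q=w^z$ and $q'=(w')^z$. We choose $S'\subseteq A'$ so that $q''=q'|_{S'}$ is either zero or satisfies Lemma A.7 with $\kappa=\kappa_i$. The first condition of that lemma holds by the definition of $\kappa_i$. For the second, there are two cases.

- If $L\le m^2$, let $S'=\{a\in A':h_i^2(a,a')\le\eta_i/8\}$, where $a'$ maximises $q'$. Convexity, subadditivity and $\mathsf D_\alpha\le2h^2$ give $\mathsf D_\alpha(P_{i,a}^{\otimes n}\|Q_n)\le n\eta_i$.
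- If $L>m^2$, let $S'=\{a\in A':q'_a\ge e^{-\varepsilon/\alpha}|q'|\}$. Then $Q_n\ge e^{-\varepsilon/\alpha}P_{i,a}^{\otimes n}$, so the same divergence is at most $1-e^{-\varepsilon}\le\varepsilon$.

Let $S$ be the set from Lemma A.2 for $q$ and $\eta_i$. We have
$$I(q'';Y_i)\le I(q;Y_i)\le I(q|_S;Y_i)+\mathcal E_i(q).$$
Moreover, $C_2\kappa_it_i^2\le1$ and $t_i-C_2\kappa_it_i^2\ge1$. Adding the conclusions of Lemmas A.2 and A.7 gives
$$
\begin{aligned}
I(q;Y_i^{[t_i]})+\tilde d(v,q'';Y_i^{[t_i]})
&\ge(t_i-C_2\kappa_it_i^2)\big[I(q|_S;Y_i)+\tilde d(v,q'';Y_i)\big]-\mathcal E_i(q)\\
&\ge I(q;Y_i)+\tilde d(v,q'';Y_i)-2\mathcal E_i(q).
\end{aligned}
$$
By (5), changing $q''$ back to $q'$ alters either $\tilde d$-term by at most
$$\mathcal E_i'(z)=\mathbb E\sum_{a\in A'\setminus S'}q_a'\log\frac{e\,(ve^{T/\alpha}+|q'|)}{q_a'} .$$
By the chain rule, the $i$th replacement therefore reduces $\Phi$ by at most $2\int\big(\mathcal E_i(w^z)+\mathcal E_i'(z)\big)\,\mathrm dz$.

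**Step 5: Summing the errors.** By (9), the terms $\mathcal E_i$ contribute $O(m^{-4})$ in total. For the others, put $\gamma_a=\int q'_a\mathbf 1\{a\notin S'\}\,\mathrm dz$. The log-sum inequality gives
$$\int\mathcal E_i'\,\mathrm dz\le\sum_{a\in A'}\gamma_a\big(\log(1/\gamma_a)+CL\big).$$

If $L\le m^2$, then $a\notin S'$ implies $q_a'\le\sqrt{q'_aq'_{a'}}$ and $\Gamma(a,a')>\Lambda$. By (8), $\gamma_a\le ke^{1-\Lambda}\le e\,m^{-19}$.

If $L>m^2$, then $\gamma_a\le e^{-\varepsilon/\alpha}=e^{-\varepsilon^2L}\le e^{-\sqrt L}$, with $\sqrt L>m$.

In either case, $\int\mathcal E_i'\,\mathrm dz\le Cm^{-5}$. Summing over $i$, and noting that the additional observations $\Pi(\mathbf n)$ and $\Pi(\mathbf n')$ can only increase $\Phi$, proves (13). ∎

### A.5 Continuous Parameters

*Proof of Theorem 3.3.* Constants may now depend on $p$, $U$ and $C_U$. Put $M=m/\delta$. By decreasing $\delta$ and enlarging the final constant, we may assume that $M$ is large.

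The set $U$ contains a product of Bernstein ellipses, with some parameter $\varrho>1$. By Cauchy's formula, the tensor Chebyshev coefficient of $\sqrt{\pi_\xi(\cdot\mid\theta)}$ with multi-index $\mathbf j$ has $L^2$ norm at most $C\varrho^{-|\mathbf j|_1}$. Truncating the expansion shows that every batch has $(4M)^{-1}$-rank at most $R=C\log^pM$. Cauchy's estimates also give
$$h\big(\pi_\xi(\cdot\mid\theta),\pi_\xi(\cdot\mid\theta')\big)\le C\|\theta-\theta'\| .$$

Let $\theta_j$ denote the dyadic cell of side $2^{1-j}$ containing $\theta$, and let $y$ be the data from any $n$ experiments. Within a cell, the laws of $y$ are at squared Hellinger distance at most $Cn4^{-j}$. By convexity, so are their mixtures. Theorem A.1 gives
$$I(\theta_{j+1};y\mid\theta_j)\le Cn4^{-j}.$$
Since $I(\theta_j;y)\uparrow I(\theta;y)$, summation yields
$$0\le I(\theta;y)-I(\theta_j;y)\le Cn4^{-j}.\tag{14}$$

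Next, replace $\theta$ in the likelihood by the centre of its cell, obtaining a model with $k=2^{jp}$ hypotheses. The two data sets can be coupled, with the same $\theta_j$, so that they differ with probability at most $\zeta=C\sqrt n\,2^{-j}$. If $\zeta\le1/2$, conditioning on whether they differ shows that $I(\theta_j;y)$ changes by at most $\zeta\log k+H(\zeta,1-\zeta)$.

Choose $2^j\asymp M^2$. For every design with $n\le2M$, the EIGs of the original and finite models then differ by at most $CM^{-3/2}\log M\le\delta/3$.

Apply Proposition A.4 to the finite model, with accuracy $\delta/3$. Here $\Lambda\le C\log M$, so $r\le C\log^{p+1}M$ and $m+r\le2M$. The condition on $\gamma=(4M)^{-1}$ is satisfied. Equation (3) now proves the first claim.

Finally, (14) with $4^j\asymp m$ gives $G_m^\star\le C\log m$. Taking $\delta=1/m$ and applying (1) proves the second claim. ∎

### A.6 Lower Bounds

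**Proof of (2).** Under $\theta=j\ge1$, the likelihood ratio $p_0/p_j$ equals $e^{-xn_j}$. Moreover, $\mathbb E_j[p_b/p_j]=e^{-xn_j}$ for every $b\ne j$. Keeping only the hypothesis $0$ for the lower bound, and using Jensen's inequality for the upper bound, we obtain
$$\log\big(1+\tfrac12e^{L-xn_j}\big)\le\mathbb E_j[-\log\pi(j\mid y)]\le\log\big(1+e^{L-xn_j}\big).\tag{15}$$
Both sides are within $\log2$ of $(L-xn_j)_+$. Hypothesis $0$ contributes a number in $[0,Kw]$ to each of the prior and posterior entropies. Subtracting the two entropies proves (2).

The function $u\mapsto\mathbb E\min(\mathrm{Bin}(n,u),\ell)$ is concave. Thus, if $x=L/\ell$, equation (2) gives
$$J_n^\star\le\frac{KwL}{\ell}\,\mathbb E\min(N,\ell)+2Kw,\qquad N\sim\mathrm{Bin}(n,1/K).\tag{16}$$

**The lower bound in Theorem 3.2.** Take $n=m$ and $\ell=\lceil m/K\rceil$. A batch with every $n_j\le\ell$ shows that $G_m^\star\ge wLm/\ell-2Kw$. Letting $L\to\infty$ gives
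$$\mathsf L(k,m)\ge\frac Km\,\mathbb E(N-\ell)_+ .$$
It remains to check that $\mathbb E(N-\ell)_+/\sqrt{m/K}$ is bounded away from zero over $m>K\ge2$. Every sequence of such pairs has a subsequence of one of three kinds.

- If $m/K\to\infty$, use the central limit theorem and Fatou's lemma, noting that $\operatorname{Var}N\ge m/(2K)$.
- If $m/K$ converges and $K\to\infty$, use the Poisson limit.
- If $(m,K)$ is constant, use $\ell<m$.

In each case the limit inferior is positive, which proves the bound.

**The converse in Theorem 3.1.** Take $w=1/(2K)$, so that $L=\log2K$.

First let $x=\infty$ and $m=K$. Using every test once identifies $\theta$. An i.i.d. design of size $n$ omits test $j$ with probability $(1-\mu_j)^n$. By (15) and convexity, its expected posterior entropy is at least
$$\frac{\log(1+K)}{2K}\sum_j(1-\mu_j)^n\ge\frac12\Big(1-\frac1K\Big)^n\ge\frac12\,4^{-n/K}.$$
Hence $J^\star_{m+r}\ge G_m^\star-\delta$ requires
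$$r\ge K\log_4\frac1{8\delta}\ge ck\log(1/\delta)\qquad\text{for }\delta\le1/16 .$$

Next let $K$ be large, and take
$$\ell=\lfloor(L/100)^2\rfloor,\qquad x=L/\ell,\qquad m=K\ell,\qquad n=m+\lfloor K\sqrt\ell\rfloor .$$
By (2) and (16),
$$G_m^\star-J_n^\star\ge\frac L{2\ell}\,\mathbb E(\ell-N)_+-2 .$$
As $K\to\infty$, the variable $(N-\ell)/\sqrt\ell$ converges in law to $\mathcal N(1,1)$, whose negative part has mean greater than $1/13$. By Fatou's lemma, for all large $K$ the gap is at least
$$\frac{L}{26\sqrt\ell}-2\ge\frac{100}{26}-2>1.$$
Thus more than $\lfloor K\sqrt\ell\rfloor\ge ck\log k$ additional experiments are needed for every $\delta\le1$.

For bounded $k$, the first construction already gives $ck\log(k/\delta)$. For large $k$, use whichever construction gives the larger bound. ∎
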